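# Deterministic Fourier Sampling Sets of Size $k\,(\log N)^{O(1)}\exp\big((\log\log k)^{3/2+o(1)}\big)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a deterministic number theoretic construction of sample sets from which a near-optimal $k$-term Fourier approximation of every $N$-bandlimited periodic function can be recovered with the usual $\ell^2/\ell^1$ error bound. The sets have $k(\log N)^{O(1)}\exp(O((\log\log k)^{3/2}\log\log\log k))$ points, whereas earlier deterministic bounds are quadratic in $k$. At relative precision $N^{-O(1)}$, recovery takes $k^{3/2}N^{o(1)}$ arithmetic operations, or $kN^{o(1)}$ for the $\ell^1/\ell^1$ bound. The result extends to discrete Fourier transforms of any length, and to functions whose out-of-band coefficients are $O(|\omega|^{-\gamma})$ for a fixed $\gamma>1$. Our proof does not use or establish the Restricted Isometry Property.**

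***Index Terms*—Sparse Fourier transforms, Deterministic sampling, Compressed sensing, Number theory, Entropy**

## I. Introduction

How many samples, chosen deterministically and in advance, suffice to find a near-optimal $k$-term Fourier approximation of every signal of bandwidth $N$? Iwen [1] built matrices with the Restricted Isometry Property (RIP) from residue classes modulo primes. He deduced that $O(k^2\lfloor\log_kN\rfloor^2\log(k\log N))$ samples suffice, with a runtime of order at least $Nk$ [1, Corollary 1]. In this paper we improve that sampling theorem. We keep the form of its error bound and reduce the number of samples to
$$k\,(\log N)^{O(1)}\exp\big(O((\log\log k)^{3/2}\log\log\log k)\big).$$
For $k=N^\alpha$ with $0<\alpha<1$ fixed, this is $k\exp((\log\log N)^{3/2+o(1)})$.

The deterministic methods that followed [1] run in sublinear time [2] and handle discrete data [3], but they remain quadratic in $k$. The smallest such sample sets known to us are those of Li and Nakos [4], of size $O(k^2\log N)$. These give an $\ell^\infty/\ell^1$ bound, for which $k^2$ is necessary, and [4] leaves subquadratic $\ell^2/\ell^1$ sampling open. Random sets of size $O(k\log^2k\log N)$ work [5], and $\Omega(k\log(N/k))$ measurements are necessary [6].

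Explicit RIP matrices with fewer than $k^2$ rows are known when $N$ is not much larger than the number of rows [7], [8]. They do not come from sampling a function of one variable. Cheraghchi and Indyk [9] obtained $k^{1+\alpha}(\log N)^{O(1/\alpha)}$ samples for the Walsh–Hadamard transform with an $\ell^1/\ell^1$ bound. They hash frequencies by linear maps over $\mathbb F_2$, which are not available for integer frequencies.

We hash integer frequencies by short programs built from integer linear combinations and divisions with remainder. Each division adds a dimension to the sample set, so there must be few of them. We combine two constructions.

- The first uses products of small primes. It adapts the condensers of Ta-Shma, Umans and Zuckerman [10], which rest on Trevisan's argument [11]. We replace their combinatorial designs by quantized inner products, which shortens the seed in the range we need.
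- The second moves entropy into the low binary digits by shifts and additions. Its basic step recalls polarization [12] and its schedule recalls sorting networks [13]. Comparing shifted sets of free positions comes from dimension expanders [14]; see also the condensers of [15] and the multiscale entropy analysis of [16].

Hashing by extractors in deterministic compressed sensing goes back to Indyk [17]. Placing incoherent measurements inside each bucket is in the spirit of [18].

We do not improve the RIP row bound of [1]. Our constants are large, and the quadratic bounds remain better when $k$ is below a fixed power of $\log N$.

Section II fixes notation and states the main theorem. Section III constructs the hash functions. Section IV turns them into sample sets and gives the recovery algorithm, and Section IV-A treats equally spaced samples. Section V treats functions that are not bandlimited.

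## II. Preliminaries

Logarithms are to base 2, $[M]=\{0,\dots,M-1\}$, and $\mathrm e(t)=e^{2\pi it}$. Functions have period 1. For a coefficient vector $a$ put $f_a(t)=\sum_\omega a(\omega)\mathrm e(\omega t)$, and let $\sigma_k(a)$ be the $\ell^1$ error of its best $k$-term approximation. The letters $c,C$ denote positive absolute constants that may change from line to line. Arithmetic operations and evaluations of elementary functions have unit cost.

Throughout, $N\ge16$, $1\le k\le N/4$, and
$$\lambda=\log\log(k+16),\qquad Q=2^{\lambda^{3/2}\log\lambda}\log N,\qquad D=\lambda^{3/2}+\log\log\log N.$$
Note that $D^{O(D)}\le Q^{O(1)}\le(\log N)^{O(D)}$.

**Theorem 1.** *Let $p\in\{1,2\}$ and let $\mathcal B$ consist of $N$ consecutive integers. There is a set $T\subset[0,1)$ of $kQ^{O(1)}$ points, computable deterministically in $kQ^{O(1)}$ operations, with the following property. Let $a\in\mathbb C^{\mathcal B}$ and $0<\eta\le1/2$. Given the values of $f_a$ on $T$, each with error at most $\nu$, a deterministic algorithm finds a $2k$-sparse $\mathbf R\in\mathbb C^{\mathcal B}$ with*
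$$\|a-\mathbf R\|_p\le Ck^{1/p-1}\big(\sigma_k(a)+\eta\|a\|_1+kQ^{C}\nu\big).$$
*It uses $k^{2-1/p}(\log(N/\eta))^{O(D)}$ operations and need not know $\nu$.*

After a modulation we may take $\mathcal B=[N]$. We use standard properties of entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$, together with two published facts.

**Fact 1** [19]. *For $w\ge2$ one can find, in time $w^{O(1)}$, a multiset $\mathcal S\subset\mathbb Z_w$ of size $O(\log w)$ with $|\mathbb E_{s\in\mathcal S}\,\mathrm e(\xi s/w)|\le1/2$ for all $\xi\ne0$ in $\mathbb Z_w$.*

**Fact 2** [20], [21], [22]. *Let $\Lambda\subset\mathbb R^d$, $d\ge2$, be a rational lattice of covolume $M$ with no nonzero vector shorter than $1$. A Korkin–Zolotarev basis $\xi_1,\dots,\xi_d$ of its dual satisfies $\|\xi_i\|\le d^{O(1)}$ and $\prod_i\|\xi_i\|\le d^{O(d)}/M$. It can be computed deterministically in time $d^{O(d)}$ times a polynomial in the input length.*

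A *division program of length $d$* takes an integer $\omega$ and computes, for $i=1,\dots,d$,
$$u_i=\lfloor \ell_i/M_i\rfloor,\qquad r_i=\ell_i-M_iu_i\in[M_i].$$
Here $M_i$ is a positive integer and $\ell_i$ is an integer linear form in $\omega,u_1,\dots,u_{i-1}$. Its *value* is $r_d$ and its *range* is $M_d$. Extracting a block of binary digits costs $O(1)$ divisions. Concatenating blocks costs none.

## III. Deterministic Hash Construction

**Theorem 2.** *For $1\le s\le4k$ one can construct, in time $Q^{O(1)}$, a family of division programs of length $O(D)$ and range at most $sQ^{O(1)}$, such that every $s$-element subset of $[N]$ takes at least $s/Q^{O(1)}$ values under one of them.*

In this section $L=\log n$, and $n\ge n_0$ for a sufficiently large absolute constant $n_0$.

### A. Products of Small Primes

**Lemma 1.** *Let $j,J\ge1$, let $E=[J]\times\mathbb Z_{32}^j$, and put $g=\lceil2048(1+j^{-1}\log J)\rceil$. One can construct, in time $g^{O(gj)}$, a family of at most $(32g)^{gj}$ subsets of $E$, each of size at most $16^jJ$, with the following property. If $\phi$ is a monotone submodular function on subsets of $E$ and $\phi(E)-\phi(\emptyset)\le\Delta$, then some member $U$ satisfies*
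$$\mathbb E_{z\in E}\big[\phi(U\cup\{z\})-\phi(U)\big]\le\Delta/J.$$

*Proof:* Choose vectors $v_{a,i}\in\{\pm1\}^g$, for $a\in[J]$ and $i\in[j]$, such that
$$\sum_i|\langle v_{a,i},v_{b,i}\rangle|\le gj/32\qquad(a\ne b).$$
Greedy search finds them. Indeed, by Hoeffding's inequality a random choice for $a$ conflicts with a fixed $b$ with probability at most $2^je^{-gj/2048}<1/J$.

A *seed* is $y=(y_i)_{i\in[j]}$ with $y_i\in\mathbb Z_{32g}^g$. Define $c_a(y)\in\mathbb Z_{32}^j$ by
$$c_a(y)_i=\big\lfloor(\langle v_{a,i},y_i\rangle\bmod32g)/g\big\rfloor,$$
and put
$$U_y=\{(b,c_b(y)+u):\ b\in[J],\ u\in\mathbb Z^j,\ \|u\|_1\le2j\}.$$
There are at most $2^j\binom{3j}{j}\le16^j$ choices of $u$.

Given $a$ and $t\in[32]^j$, define $y'$ by $y'_i=y_i+t_iv_{a,i}$. Then $c_a(y')=c_a(y)+t$. For $b\ne a$, the $i$th entry of $c_b$ moves by at most $31|\langle v_{a,i},v_{b,i}\rangle|/g+1$. These movements sum to at most $2j$, so $(b,c_b(y'))\in U_y$.

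By submodularity, adding $z=(a,c_a(y'))$ to $U_y$ gains no more than adding it to $\{(b,c_b(y')):b<a\}$. Now take $y,a,t$ independent and uniform. Then $z$ is uniform on $E$ and independent of $y$, while $y'$ is independent of $a$. For fixed $y'$ the latter gains telescope over $a$ to at most $\Delta$. Hence some $U_y$ has the stated property. □

We apply this lemma twice, once on the integers and once on the circle.

**Lemma 2.** *Let $L^2\le2^j\le n^{1/5}$ and $\Delta=n32^{-j}$. In time $2^{O(L\log(L/j))}$ one can construct a set of positive integers $q$, all with $\log q\le nL^22^{-j}$, such that the following hold.*

*(a) If $S\subset[2^n]$ and $|S|\le2^\Delta$, then $S$ meets at least $|S|/2$ residue classes modulo some $q$ in the set.*

*(b) Let $m\le n$, and let $Z$ be a random element of $[2^m]$ with all point probabilities at most $2^{\Delta-m}$. Put*
$$F=\lfloor(qZ\bmod2^m)/q\rfloor\in[M],\qquad M=\lceil2^m/q\rceil.$$
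*For some $q$ in the set, the values of $F$ that have probability at most $16/M$ have total probability at least $1/2$.*

*Proof:* Apply Lemma 1 with $J=\lceil1000\Delta\rceil$, so that $1000n\le|E|\le2000n$. Label the first $|E|$ primes as $q_z$, $z\in E$, and put $q_A=\prod_{z\in A}q_z$. Our integers are the $q_U$. The primes are below $n^2$, so $\log q_U\le2L\cdot16^jJ\le nL^22^{-j}\le n$. A nonzero integer of absolute value at most $2^{10n}$ is divisible by at most $1\%$ of these primes.

(a) Let $X$ be uniform on $S$ and put $\phi(A)=H(X\bmod q_A)$. Take $U$ from Lemma 1, and let $X'$ be a conditionally independent copy of $X$ given $X\bmod q_U$. Every distribution $P$ satisfies $1-\sum_x P(x)^2\le H(P)$. Therefore
$$0.99\Pr[X\ne X']\le\mathbb E_z\Pr[X\not\equiv X'\bmod q_z]\le\mathbb E_zH(X\bmod q_z\mid X\bmod q_U)\le10^{-3}.$$
Since $\Pr[X=X']=|S\bmod q_U|/|S|$, this proves (a).

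(b) Let $\theta=(Z+\xi)/2^m$ with $\xi$ independent and uniform on $[0,1)$. Let $W_z$ be independent and uniform on $q_z^{-1}\mathbb Z/\mathbb Z$. Let $\phi(A)$ be the differential entropy of $\theta+\sum_{z\in A}W_z$ on $\mathbb R/\mathbb Z$. It lies in $[-\Delta,0]$. The gain from adding $z\notin A$ is $I(W_z;\theta+W_z+\sum_AW_{z'})$, so $\phi$ is monotone and, by data processing, submodular.

Take $U$ from Lemma 1, put $q=q_U$, and let $\psi^2$, with $\psi\ge0$, be the density of $\theta+\sum_UW_z$. Let $A_z$ average over translations by $q_z^{-1}\mathbb Z$. It is an orthogonal projection, so the gain from $z$ is
$$\mathrm{KL}(\psi^2\,\|\,A_z\psi^2)\ge\big\|\psi-\sqrt{A_z\psi^2}\big\|_2^2\ge\|\psi-A_z\psi\|_2^2=\sum_{q_z\nmid h}|\hat\psi(h)|^2.$$
The step function $\psi$ has at most $2^{2n}$ jumps and is at most $2^n$. Hence $|\hat\psi(h)|\le2^{3n}/|h|$. Averaging over $z$, and treating $|h|>2^{10n}$ separately, gives
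$$1-\hat\psi(0)^2=\sum_{h\ne0}|\hat\psi(h)|^2\le1/400.$$
So $\psi^2$ is within total variation distance $1/20$ of uniform. Multiplication by $q$ kills the $W_z$ with $z\in U$, and thus $q\theta\bmod1$ is also within $1/20$ of uniform.

We may assume $q\le2^m$, since otherwise $M=1$. Each value of $F$ confines $q\theta$ to an arc of length at most $2q/2^m\le4/M$. At most $M/16$ values have probability above $16/M$, and their arcs cover at most $1/4$ of the circle. Their total probability is therefore at most $1/4+1/20$. □

### B. Rearranging Digits

Lemma 2 applies to very sparse sets and to very dense ones. Intermediate sets need a different tool.

**Lemma 3.** *For $w\ge2$ there is an explicit family of $O(\log w)$ bijections $(U,V)\mapsto(Y,Y')$ of $[2^w]^2$, each using $O(1)$ divisions, with the following property. If $(U,V)$ is uniform on a set of size $2^\delta$ and $\gamma=\min(\delta,2w-\delta)$, then some member satisfies*
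$$H(Y)\ge\delta/2+c\gamma-C\sqrt w.$$

*Proof:* We begin with two bits. For a law $P$ on $\mathbb F_2^2$, with nonzero linear forms $\ell_1,\ell_2,\ell_3$, put $\chi(P)=\min(H(P),2-H(P))$ and
$$\Psi(P)=\tfrac13\sum_iH(\ell_i)-\tfrac12H(P)=\tfrac16\sum_{i<j}I(\ell_i;\ell_j).$$
We claim that
$$\Psi(P)\ge c\chi(P).\tag{1}$$
Let $\beta_i=\mathbb E(-1)^{\ell_i}$. Pinsker's inequality gives $I(\ell_1;\ell_2)\ge c(\beta_3-\beta_1\beta_2)^2$, and likewise for the other pairs. So $\Psi$ vanishes only at the uniform law and at point masses. Near the uniform law, $\Psi\ge c\sum\beta_i^2\ge c(2-H(P))$. If $P$ has mass $\epsilon\to0$ outside one point, then $H(P)\sim\epsilon\log(1/\epsilon)$. Each other point changes two of the three forms, so $\sum H(\ell_i)\ge2\epsilon\log(1/\epsilon)$ and $\Psi\ge(1/6-o(1))H(P)$. Compactness now gives (1).

For a shift $0\le s\le w$, write $U=U_0+2^sU_1$ and $V=V_0+2^{w-s}V_1$, with $U_0,V_1\in[2^s]$. Form $Y$ by concatenating one of $U_0,V_1$ with one of
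$$U_1,\qquad V_0,\qquad(U_1+V_0)\bmod2^{w-s}.$$
Complete each of these six maps to a bijection by placing the unused one of $U_0,V_1$, and a suitable one of $U_1,V_0$, in $Y'$. Our family uses the shifts $s\in\mathcal S\cup\{0\}$, with $\mathcal S$ from Fact 1. It also uses the shifts $w-s$ with $U$ and $V$ exchanged. Let $\Gamma=\max H(Y)-\delta/2$.

Fix a shift. Reveal $U_0$ first, then the pairs (digit $l+s$ of $U$, digit $l$ of $V$) in increasing order of $l$, and finally $V_1$. Let $P_l$ be the conditional law of the $l$th pair given everything revealed earlier. The carry in $U_1+V_0$ is determined by earlier digits. By the chain rule, the average of $H(Y)$ over the six maps is thus at least $\delta/2+\mathbb E\sum_l\Psi(P_l)$. So $\Gamma\ge0$, and (1) gives
$$\mathbb E\sum_l\chi(P_l)=O(\Gamma).\tag{2}$$

The shift $0$ includes $Y=U$ and $Y=V$, so $I(U;V)\le2\Gamma$. Let $P_i^U$ be the law of digit $i$ of $U$ given only the lower digits of $U$, and define $P_i^V$ likewise. The chain rule for divergence gives
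$$\mathbb E\sum_l\mathrm{KL}(P_l\,\|\,P^U_{l+s}\otimes P^V_l)\le I(U;V)\le2\Gamma.\tag{3}$$

Define the random sets $\mathcal U=\{i:H(P_i^U)\ge1/2\}$ and $\mathcal V=\{i:H(P_i^V)\ge1/2\}$. Suppose the $l$th terms of (2) and (3) are both below a small constant. Then $P_l$ and $P^U_{l+s}\otimes P^V_l$ are both nearly uniform or both nearly point masses. In that case the three statements
$$H(P_l)\ge1,\qquad l+s\in\mathcal U,\qquad l\in\mathcal V$$
agree. So the expected number of $l$ at which they disagree is $O(\Gamma)$. We use this twice.

First take $s=0$. The sum $\sum_lH(P_l)$ differs from $2\#\{l:H(P_l)\ge1\}$ by at most $\sum_l\chi(P_l)$. It differs from $\delta=-\sum_l\log P_l(l\text{th pair})$ by a sum of $w$ martingale differences of bounded variance. Hence
$$\mathbb E\big||\mathcal U|-\delta/2\big|+\mathbb E\big||\mathcal V|-\delta/2\big|=O(\Gamma+\sqrt w).\tag{4}$$

Second, the shift $s$ and the exchanged shift $w-s$ together pair every $l$ with $l+s\bmod w$. Thus $\mathbb E|\mathcal U\triangle(\mathcal V+s)|=O(\Gamma)$ for each $s\in\mathcal S$. Put $\alpha=|\mathcal U|/w$ and $\beta=|\mathcal V|/w$. By Fact 1 and Parseval's identity,
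$$\begin{aligned}\tfrac1w\mathbb E_{s\in\mathcal S}|\mathcal U\triangle(\mathcal V+s)|&\ge\alpha(1-\beta)+\beta(1-\alpha)-\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\\&\ge\tfrac12\big[\alpha(1-\beta)+\beta(1-\alpha)\big].\end{aligned}$$
The last expression is Lipschitz, and it is at least $\gamma/(4w)$ at $\alpha=\beta=\delta/(2w)$. With (4) we obtain $\gamma=O(\Gamma+\sqrt w)$. □

For $S\subset[2^n]$, define the *load* $\mathrm{ld}_S(t)$ as the logarithm of the largest number of elements of $S$ in one class modulo $2^t$. It is nonincreasing in $t$, and it cannot grow when we pass to a subset.

**Lemma 4 (Bisection).** *Let $0\le a<b\le n$, $w=\lfloor(b-a)/2\rfloor\ge2$ and $t=a+w$. There is an explicit family of $O(L)$ bijections of $[2^n]$, each using $O(1)$ divisions and preserving all loads outside $(a,b)$, with the following property. Suppose $\mathrm{ld}_S(a)\le A$ and $\mathrm{ld}_S(b)\le B$, where $0\le A-B\le b-a$. Then for some member $\pi$ and some $S'\subset S$ with $|S'|\ge c|S|/L$,*
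$$\mathrm{ld}_{\pi(S')}(t)\le\frac{A+B}2-c\min\{A-B,\ b-a-(A-B)\}+C\sqrt n.$$

*Proof:* Apply the maps of Lemma 3 to the window of $2w$ digits starting at position $a$, placing $Y$ in its lower half. Loads outside $(a,b)$ do not change.

First consider a set $W$ of $2^\delta$ distinct window values. Let $\gamma$ and $c\le1/2$ be as in Lemma 3, and take the map it provides. Let $\mu$ be the size of the $Y$-fiber of a uniform element of $W$. Then
$$\mathbb E\log\mu=\delta-H(Y)\le\delta/2-c\gamma+C\sqrt w.$$
Put $\beta=\max(0,\delta-w)=(\delta-\gamma)/2$. There are at most $2^w$ fibers, all nonempty, so $\Pr[\log\mu\le\beta-x]\le2^{-x}$ for $x>0$. Therefore
$$\mathbb E(\log\mu-\beta)_+\le(1/2-c)\gamma+C\sqrt w+2.$$
Apply Markov's inequality at $1+c$ times this bound. A constant fraction of $W$ then has
$$\log\mu\le\delta/2-\tfrac c2\min(\delta,2w-\delta)+O(\sqrt w).\tag{5}$$
The main term in (5) is increasing and 1-Lipschitz in $\delta$.

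Now fix a class of $S$ modulo $2^a$. Each window value occurs in it at most $2^{B+1}$ times. Sort the class by window value and deal it cyclically into $\lfloor2^{B+1}\rfloor$ parts. Each part has distinct window values and at most $2^{A-B+1}$ elements. So (5) applies to every part of every class, each with its own map. Choose the map that retains the most elements in total, and discard the parts that use other maps. Summing the fiber bounds over the parts of a class proves the lemma. □

Repeated bisection pushes almost all of the entropy into the lowest digits.

**Lemma 5.** *Let $0\le m\le n$ and $1\le\tau\le L/10$. There is an explicit family of $L^{O(\tau^2)}$ bijections of $[2^n]$, each using $O(\tau^2)$ divisions, with the following property. If $|S|\le2^m$, then some member $\pi$ and some $S'\subset S$ satisfy*
$$|S'|\ge L^{-O(\tau^2)}|S|,\qquad\mathrm{ld}_{\pi(S')}(m)\le n2^{-\tau}.$$

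*Proof:* For $n^{0.9}/4\le\rho\le4n$ put
$$r(t)=\sqrt{(t-m)^2+\rho^2},\qquad G_\rho(t)=\tfrac12\big(r(t)-(t-m)\big).$$
Since $G_\rho(t)\ge\max(0,m-t)$, the load at $0$ and at $n$ is always at most $G_\rho$. Direct calculation gives
$$\min(-G_\rho',1+G_\rho')\ge\frac{\rho^2}{4r^2},\qquad G_\rho''=\frac{\rho^2}{2r^3},\qquad G_{(1-\kappa)\rho}\ge G_\rho-\frac{\kappa\rho^2}{2r}.\tag{6}$$
Call $\int_a^bdt/r(t)$ the *$\rho$-length* of $[a,b]$. Let $\zeta>0$ be a small constant.

Suppose that $[a,b]$ has $\rho$-length in $[\zeta,4\zeta]$ and that the load is at most $G_\rho$ at both ends. On this interval $r$ varies by a factor at most $e^{4\zeta}$, and $b-a\asymp\zeta r$. Apply Lemma 4 with $A=G_\rho(a)$ and $B=G_\rho(b)$. By (6), the new load at the midpoint $t$ is at most
$$G_\rho(t)+C\zeta^2\rho^2/r-c\zeta\rho^2/r+C\sqrt n.$$
Here $\rho^2/r\ge n^{0.8}/80$. Fix $\zeta$ small enough and then take $n_0$ large. By (6) again, the new load satisfies
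$$\mathrm{ld}(t)\le G_{(1-\kappa)\rho}(t)\tag{7}$$
for a constant $0<\kappa\le\zeta$.

We maintain a grid of integers containing $0$ and $n$. Its blocks have $\rho$-length at most $\zeta$, and the load is at most $G_\rho$ at every grid point. Initially $\rho=4n$, so $G_\rho\ge n$ on $[0,n]$ and the grid of all integers will do. One round has three steps.

1. Delete grid points until every block has $\rho$-length in $[\zeta,3\zeta]$. This is possible because $[0,n]$ has $\rho$-length at least $1/5$.
2. Bisect every block. Take the midpoints, together with $0$ and $n$, as the new grid, and replace $\rho$ by $(1-\kappa)\rho$. By (7) the load bound holds on the new grid. Its blocks have $\rho$-length at most $4\zeta$.
3. Bisect any block of $\rho$-length above $\zeta$, adding its midpoint to the grid, until none remains. By (7) the load bound persists.

Stop when $\rho\le n2^{-\tau}$, which takes $O(\tau)$ rounds. Throughout, $[0,n]$ has $\rho$-length $O(\tau)$, so a round uses $O(\tau)$ bisections. The grids depend only on $n$ and $m$. Our family consists of all sequences of choices in Lemma 4.

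Finally let $t\le m$ be the last grid point not exceeding $m$. Then $m-t\le\rho\sinh\zeta\le\rho/2$. Hence $\mathrm{ld}(m)\le\mathrm{ld}(t)\le(m-t)+\rho/2\le\rho$. □

### C. Combining the Two Constructions

The next lemma removes $\sqrt L$ from $\log n$ at a cost of $O(L\log L)$ bits. This balance is the source of the exponent $3/2$.

**Lemma 6.** *Put $\ell=\lceil\sqrt L\rceil$ and $n'=\lceil n2^{-\ell}\rceil$. There is an explicit family of $L^{O(L)}$ maps $x\mapsto(F,x')\in[M]\times[2^{n'}]$ on $[2^n]$, where $M$ depends on the map and each map uses $O(L)$ divisions, with the following property. Every nonempty $S\subset[2^n]$ has a subset $S'$ of size at least $L^{-O(L)}|S|$ on which some member is injective and every fiber of its $F$ has at most $16|S|/M$ elements.*

*Proof:* Let $m=\lceil\log|S|\rceil$ and $\Delta=n2^{-55\ell}$. Apply Lemma 5 with $\tau=55\ell+1$. We obtain $\pi$ and $S_1\subset S$ with $|S_1|\ge L^{-O(L)}|S|$ and load at most $\Delta/2$ at $m$.

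Let $Z=\pi(x)\bmod2^m$ with $x$ uniform on $S_1$. Since $\Delta\ge\sqrt n$, its point probabilities are at most $2^{\Delta/2}/|S_1|\le2^{\Delta-m}$. Lemma 2(b) with $j=11\ell$ gives $q$, $F$ and $M$. It also gives a subset $S_2$, containing at least half of $S_1$, on which every fiber of $F$ has at most
$$16|S|/M\le16q\le2^{n2^{-10\ell}}$$
elements.

Apply Lemma 2(a) with $j=2\ell$ to each of these fibers, keeping one element per residue class. Choose the modulus $q'$ that retains the most elements in total, and put $x'=x\bmod q'$. Then $\log q'\le nL^22^{-2\ell}\le n'$, and we retain an $L^{-O(L)}$ fraction of $S_2$. The family consists of all choices of $(m,\pi,q,q')$. □

*Proof of Theorem 2:* Start with $n=\lceil\log N\rceil$. While $n\ge\max(n_0,\log^2s)$, apply Lemma 2(a) with $j=\lfloor L/10\rfloor$, for which $\Delta\ge\sqrt n$. Each step uses one division, has $2^{O(L)}$ choices, keeps half of the set, and replaces $n$ by at most $n^{0.95}$. There are $O(\log\log\log N)$ steps and $(\log N)^{O(1)}$ choices in all. Afterwards $L=O(\lambda)$.

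From now on we maintain a pair $(F,x)\in[M]\times[2^n]$ that is injective on the retained set. Let $\mu$ be the size of the largest fiber of $F$. Initially $M=1$ and $\mu\le s$.

While $n\ge n_0$, apply Lemma 6 to the values of $x$ in each fiber. Choose the member $(F',x')$ that retains the most elements in total, and discard the fibers that use other members. Replace $(F,x)$ by $(F+MF',x')$. This step retains an $L^{-O(L)}$ fraction of the set and multiplies $M\mu$ by at most $16$.

Each step reduces $L$ by at least $\sqrt L/2$, so there are $O(\sqrt\lambda)$ steps. Together they use $O(\lambda^{3/2})$ divisions and $\lambda^{O(\lambda^{3/2})}$ choices, and they retain a $\lambda^{-O(\lambda^{3/2})}$ fraction.

At the end $F+Mx$ is injective on the retained set and lies in $[M2^{n_0}]$, where $M\le M\mu\le2^{O(\sqrt\lambda)}s$. One more division, by $M2^{n_0}$, makes it the value of the program. Enumerate all sequences of choices and keep the programs whose range obeys this bound. □

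## IV. The Fourier Case

A *grid hash* is given by numbers $\alpha_1,\dots,\alpha_d$ and positive integers $K_1,\dots,K_d$. It assigns $\omega$ to the *cell* $b\in\prod_i\mathbb Z_{K_i}$ with $b_i=\lfloor K_i\alpha_i\omega+1/2\rfloor\bmod K_i$.

**Lemma 7.** *For every division program of length $d\ge2$ and range $M$ there is a grid hash of dimension $d$, with at most $d^{O(d)}M$ cells, such that the program takes at most $d^{O(d)}$ values on each cell. It can be computed in time $d^{O(d)}$ times a polynomial in the bit length of the program.*

*Proof:* Regard $z(\omega,u)=(r_1/M_1,\dots,r_{d-1}/M_{d-1},r_d)$ as a linear function of $(\omega,u)\in\mathbb Z\times\mathbb Z^d$. Put $v=z(1,0)$ and $\Lambda=z(0,\mathbb Z^d)$. The lattice $\Lambda$ has a triangular basis with diagonal $-1,\dots,-1,-M$. So it has covolume $M$, no nonzero vector shorter than $1$, and fundamental domain $\Omega=[0,1)^{d-1}\times[0,M)$. The value of the program at $\omega$ is the last coordinate of the representative of $\omega v$ in $\Omega$.

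Take $\xi_i$ from Fact 2, and put $\alpha_i=\langle\xi_i,v\rangle$ and $K_i=\lceil1/\|\xi_i\|\rceil$. Hadamard's inequality gives $\prod\|\xi_i\|\ge1/M$, so
$$\prod_iK_i\le M\prod_i(1+\|\xi_i\|)\le d^{O(d)}M.$$

If $\omega$ lies in cell $b$, then $\omega v$ is congruent modulo $\Lambda$ to a point of
$$\Pi=\{y:\ |\langle\xi_i,y\rangle-b_i/K_i|\le1/(2K_i)\text{ for all }i\}.$$
The number of half-open unit cubes with integer corners that meet $\Pi$ is at most the volume of the $\sqrt d$-neighborhood of $\Pi$. That volume is at most
$$M\prod_i\big(1/K_i+2\sqrt d\,\|\xi_i\|\big)\le d^{O(d)}.$$
By triangularity, each cube meets at most $2^d$ lattice translates of $\Omega$. Within one cube and one translate, the last coordinate of the representative takes at most one integer value. □

Inside each cell we use the residue class measurements of [1], with the identification of frequencies as in [2], [4]. From here on $n=\lceil\log N\rceil$. For $0<\epsilon<1$, let $\mathcal P$ consist of the first $P=\lceil12n/\epsilon\rceil$ primes, and put
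$$T(\epsilon)=\{u/q+\tau:\ q\in\mathcal P,\ u\in[q],\ \tau\in\{0,2^{-1},\dots,2^{-n}\}\}.$$

**Lemma 8.** *Let $y\in\mathbb C^N$. Given $f_y$ on $T(\epsilon)$ with errors at most $\nu$, one can compute in $P^2(n\log P)^{O(1)}$ operations a vector $\tilde y$ with $O(P\log P)$ nonzero entries and $\|y-\tilde y\|_\infty\le\epsilon\|y\|_1+4\nu$.*

*Proof:* Short FFTs give all the sums $Y_{q,h,\tau}=\sum_{\omega\equiv h\bmod q}y(\omega)\mathrm e(\omega\tau)$ to within $\nu$. Two distinct frequencies agree modulo at most $n$ primes. So, for fixed $\omega$, the $\ell^1$ mass of the other frequencies in its class has mean at most $\epsilon\|y\|_1/12$ over $q\in\mathcal P$. This mass is at most $\epsilon\|y\|_1/4$ for two thirds of the primes.

Suppose $|y(\omega)|>\epsilon\|y\|_1+4\nu$. For those primes, the computed ratio $Y_{q,\omega,2^{-i}}/Y_{q,\omega,0}$ gives the argument of $\mathrm e(\omega/2^i)$ to within $2\arcsin(1/4)<\pi/2$. This determines the binary digits of $\omega$ one after another.

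Let every pair $(q,h)$ propose at most one frequency in this way. Keep the frequencies in $[N]$ that are proposed for more than half of the primes. There are $O(P\log P)$ of them, and they include every $\omega$ as above. For these set $\tilde y(\omega)$ equal to the mean over $q$ of the computed $Y_{q,\omega,0}$, which has error at most $\epsilon\|y\|_1/12+\nu$. Set $\tilde y=0$ elsewhere. □

We now define the sample set. For every power of two $s\le4k$, convert the programs of Theorem 2 into grid hashes by Lemma 7. Their coefficients have $(\log N)^{O(1)}$ bits. We call these the hashes *of scale $s$*. There is a number $Q_0=Q^{O(1)}$ such that:

- there are at most $Q_0$ hashes in all, and each has $3^d\le Q_0$;
- a hash of scale $s$ has at most $Q_0s$ cells;
- every $s$-element subset of $[N]$ meets at least $s/Q_0$ cells of some hash of scale $s$.

Put $\epsilon=1/(240Q_0^3\log8k)$ and $\epsilon_s=\epsilon(s/k)^{1-1/p}$. Let $T$ be the union, over all hashes and with $s$ the scale of the hash, of the sets
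$$T(\epsilon_s)+\Big\{\sum_it_i\alpha_i:\ t_i\in\mathbb Z,\ |t_i|<K_i\Big\}\pmod 1.\tag{8}$$
Since $s/\epsilon_s^2\le4k/\epsilon^2$, we have $|T|\le kQ^{O(1)}$.

**Lemma 9.** *Let $x\in\mathbb C^N$. Given $f_x$ on $T$ with errors at most $\nu$, one can compute in $kQ^{O(1)}$ operations a vector $z$ such that, whenever $|J|\le4k$,*
$$\|(x-z)_J\|_p\le k^{1/p-1}\big(\|x\|_1/24+kQ^C\nu\big).$$

*Proof:* Consider the Fejér kernel
$$\Phi_K(\theta)=\sum_{|t|<K}\frac{K-|t|}{K^2}\,\mathrm e(t\theta).$$
It is nonnegative, its coefficients sum to $1$, and its translates by $b/K$, $b\in[K]$, sum to $1$. It is at least $1/3$ for $|\theta|\le1/(2K)$.

A *bucket* $\beta$ is a hash together with one of its cells $b$. Write $\epsilon_\beta=\epsilon_s$, where $s$ is the scale of the hash, and put
$$\phi_\beta(\omega)=\prod_i\Phi_{K_i}(\alpha_i\omega-b_i/K_i).$$
The weights $\phi_\beta$ of one hash sum to $1$, and $\phi_\beta\ge1/Q_0$ on the cell $b$.

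For each $t_0\in T(\epsilon_s)$, one $d$-dimensional FFT of the weighted samples in (8) gives $f_{x\phi_\beta}(t_0)$, to within $\nu$, for all cells of the hash. Apply Lemma 8 to $x\phi_\beta$ and divide by $\phi_\beta$. This gives estimates $x_\beta(\omega)$, for $\omega$ in the bucket, with
$$|x_\beta(\omega)-x(\omega)|\le r_\beta:=Q_0\big(\epsilon_\beta\|x\phi_\beta\|_1+4\nu\big).$$
At most $kQ^{O(1)}$ estimates are nonzero. Since $s/\epsilon_s\le4k/\epsilon$,
$$\Gamma:=\sum_\beta r_\beta/\epsilon_\beta\le Q_0^2\big(\|x\|_1+16kQ_0\nu/\epsilon\big).\tag{9}$$

The radii $r_\beta$ are unknown, so we compute substitutes by greedy covering [23]. We require
$$\hat r_\beta+\hat r_{\beta'}\ge|x_\beta(\omega)-x_{\beta'}(\omega)|\tag{10}$$
whenever $\omega$ lies in two buckets $\beta,\beta'$. Only $kQ^{O(1)}$ of these constraints are nontrivial, and the true radii satisfy them all.

Start from $\hat r=0$ and visit each constraint once. While it is violated, raise $\hat r_\beta/\epsilon_\beta$ and $\hat r_{\beta'}/\epsilon_{\beta'}$ at equal rates. At each such moment one of the two radii is below its true value. So $\sum\min(\hat r_\beta,r_\beta)/\epsilon_\beta$ grows at least half as fast as $\sum\hat r_\beta/\epsilon_\beta$. Hence the latter sum ends at most $2\Gamma$.

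Let $z(\omega)$ be the estimate from the bucket containing $\omega$ that has the smallest $\hat r$. By (10), *every* bucket $\beta$ containing $\omega$ satisfies
$$|x(\omega)-z(\omega)|\le2\hat r_\beta+r_\beta.$$

Let $e_s$ be the $s$th largest modulus of an entry of $x-z$, for a power of two $s\le4k$. The $s$ largest entries meet at least $s/Q_0$ buckets of one hash of scale $s$. Summing over these buckets gives $(s/Q_0)e_s\le5\epsilon_s\Gamma$. By monotonicity, for all $s\le4k$,
$$e_s\le10Q_0\epsilon\Gamma\,k^{1/p-1}s^{-1/p}.$$
Thus $\|(x-z)_J\|_p\le10Q_0\epsilon\Gamma k^{1/p-1}\log8k$. Inserting (9) and the value of $\epsilon$ finishes the proof. □

**Algorithm 1** SPARSE RECOVERY

> **Input:** samples of $f_a$ on $T$, precision $\eta$
> $\mathbf R\leftarrow0$
> **repeat** $\lceil\log(1/\eta)\rceil+1$ times:
>   1. Subtract approximate values of $f_{\mathbf R}$ from the input samples.
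>   2. Apply Lemma 9 to the differences to obtain $z$.
>   3. $\mathbf R\leftarrow$ the $2k$ largest entries of $\mathbf R+z$.
>
> **Output** $\mathbf R$

*Proof of Theorem 1:* Let $C$ be the constant of Lemma 9. We evaluate $f_{\mathbf R}$ to within $\eta'\|\mathbf R\|_1$, where $\eta'=\eta/(24kQ^C)$. In one round put $x=a-\mathbf R$ and $e=x-z$, and let $\mathbf R'$ be the new approximation.

Let $J$ and $J'$ index the $2k$ largest entries of $a$ and of $\mathbf R+z=a-e$. For $q\in\{1,2\}$, the choice of $J'$ gives $\|a_{J\setminus J'}\|_q\le\|a_{J'\setminus J}\|_q+2\|e_{J\cup J'}\|_q$. Consequently
$$\|a-\mathbf R'\|_q\le\|a_{J^c}\|_q+3\|e_{J\cup J'}\|_q.\tag{11}$$

Take $q=1$. Use Lemma 9 with sample error $\nu+\eta'(\|a\|_1+\|x\|_1)$, and use $\|e_{J\cup J'}\|_1\le2k^{1-1/p}\|e_{J\cup J'}\|_p$. We obtain
$$\|a-\mathbf R'\|_1\le\tfrac12\|x\|_1+\sigma_k(a)+\eta\|a\|_1+6kQ^C\nu.$$
So before the last round, $\|x\|_1\le2\sigma_k(a)+3\eta\|a\|_1+12kQ^C\nu$. In the last round use (11) with $q=p$, together with Lemma 9 and $\|a_{J^c}\|_p\le k^{1/p-1}\sigma_k(a)$. This gives the error bound.

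It remains to evaluate $f_{\mathbf R}$ quickly, for which we use Taylor expansion as in [24]. Fix a hash, a prime $q$ and a shift $\tau$ in (8). Round each $\alpha_i\omega$ to a multiple of $1/(8K_i)$, with error $\delta_i(\omega)$. Since $|2\pi t_i\delta_i(\omega)|\le1$, it suffices to keep $O(\log(N/\eta))$ terms of the Taylor series of each factor $\mathrm e(t_i\delta_i(\omega))$.

Each of the resulting $(\log(N/\eta))^{O(d)}$ products needs one pass over $\mathbf R$ and one FFT of size $8^dq\prod K_i$. There are at most $k^{1-1/p}Q^{O(1)}$ primes for each hash. Summing over hashes, primes, shifts and rounds gives $k^{2-1/p}(\log(N/\eta))^{O(D)}$ operations. □

### A. Restricted Sampling

Now suppose we may only read entries of an array $\mathbf A(j)=f_a(j/N)$, $j\in[N]$. We use Gaussian filtering, following [3].

**Corollary 1.** *Let $p\in\{1,2\}$ and $0<\eta\le1/2$. By reading a fixed set of $kQ^{O(1)}\log(N/\eta)$ entries of $\mathbf A$, one can deterministically find a $6k$-sparse $\mathbf R$ with*
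$$\|a-\mathbf R\|_p\le Ck^{1/p-1}\big(\sigma_k(a)+\eta\|a\|_1\big)$$
*in $k^{2-1/p}(\log(N/\eta))^{O(D)}$ operations.*

*Proof:* Put $\mathcal L=\log(N/\eta)$. Let $W$ be the convolution of $1_{[0,N)}$ with the Gaussian density of standard deviation $\sigma=N/(C\sqrt{\mathcal L})$. Then $\sum_jW(\omega+jN)=1$. Define $a'(\omega)=a(\omega\bmod N)W(\omega)$ for $\omega\in\mathbb Z$. By Poisson summation,
$$f_{a'}(t)=\frac1N\sum_{j\in\mathbb Z}\mathbf A(j\bmod N)\,\check W(t-j/N),\qquad|\check W(u)|\le Ne^{-2\pi^2\sigma^2u^2},$$
where $\check W(u)=\int W(\xi)\mathrm e(\xi u)\,d\xi$.

With suitable constants, the $O(\mathcal L)$ terms nearest to $j=Nt$ give $f_{a'}(t)$ to within $(\eta/N)^{C'}\|a\|_1$, for any fixed $C'$. The $\ell^1$ mass of $a'$ outside $[-N,2N)$ obeys the same bound. Inside that band $a'$ has $3k$-term error at most $\sigma_k(a)$.

Apply Theorem 1 with bandwidth $3N$ and sparsity $3k$, treating the two small terms as sample errors. Then fold the output modulo $N$. Folding multiplies the error by at most $\sqrt3$. □

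## V. Conclusion

We finish with the setting of [1, Corollary 1]. Let $\mathcal B_N=(-\lceil N/2\rceil,\lfloor N/2\rfloor]\cap\mathbb Z$. As in [1], a continuous periodic $f$ has *$(c,\gamma,N)$-decay* if $|\hat f(\omega)|\le c|\omega|^{-\gamma}$ outside $\mathcal B_N$. Here $c$ is a parameter. Periodic functions with an integrable second derivative have such decay with $\gamma=2$.

**Corollary 2.** *Fix $\gamma_0>1$. There is a deterministically constructed set of $kQ^{O(1)}$ samples with the following property. For every $f$ with $(c,\gamma,N)$-decay and $\gamma\ge\gamma_0$, and every $0<\eta\le1/2$, these samples yield a $2k$-term approximation $\mathbf R$, supported in $\mathcal B_N$, with*
$$\|\hat f-\mathbf R\|_2=O\left(\frac{\|\hat f-\mathbf R_{\rm opt}\|_1}{\sqrt k}+\frac{c\,(N/4)^{1-\gamma}}{\gamma-1}+\eta\|\hat f\|_1\right).$$
*Here $\mathbf R_{\rm opt}$ is a best $k$-term approximation supported in $\mathcal B_N$. The runtime is $k^{3/2}(\log(N/\eta))^{O(D)}$. The implied constants depend only on $\gamma_0$.*

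*Proof:* Put $\rho_N=c(N/4)^{1-\gamma}/(\gamma-1)$. The $\ell^1$ mass of $\hat f$ outside $\mathcal B_N$ is at most $2\rho_N$.

Apply Theorem 1 with $p=2$ on the band $\mathcal B_{N'}$, where $N'=\lceil N^{1+1/(\gamma_0-1)}\rceil$. The frequencies outside this band act as sample errors of size $\nu\le2\rho_{N'}\le2\rho_N/N$. Since $\sqrt k\,Q^{O(1)}=O(N)$, they contribute $O(\rho_N)$ to the error. The in-band $k$-term error is at most $\|\hat f-\mathbf R_{\rm opt}\|_1$. Deleting the output terms outside $\mathcal B_N$ adds at most $2\rho_N$. □

Our sample count is $k(\log N)^{O(1)}$ whenever $\lambda^{3/2}\log\lambda=O(\log\log N)$. We have not proved such a bound for all $k$. The remaining factor comes from the $O(\sqrt\lambda)$ applications of Lemma 6, each of which needs new moduli and new divisions. It is open whether this factor can be removed, and whether sample sets of comparable size can be made to satisfy the RIP.
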